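\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Single-Trajectory Proof of the Criterion for Reduced Rank Hypersurface Germs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The reduced rank hypersurface germ condition (RRHGC) arises in testing near-controllability of bilinear systems. Zhao and Tie recently proved that a matrix with real spectrum satisfies it exactly when one of five conditions on the Jordan form holds. In this paper, we give a short and elementary proof of their theorem. Necessity follows by evaluating the equation of the germ along one trajectory. Sufficiency follows from two quadrics and one factor of a binomial, whose own irreducibility is never needed. We also show that the criterion extends to all real square matrices when the fifth condition is read as a resonance with a real value. An example shows that this reality requirement cannot be dropped.
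\end{abstract}

\section{Introduction}

Controllability of linear systems has been well understood since the work of Kalman \cite{kalman}. For nonlinear systems with drift, the Lie algebra rank condition generally gives only accessibility \cite{sussmann}, and global results are hard to obtain even in the bilinear case \cite{elliott}. Zhao and Tie approached such results through near-controllability \cite{zt2024,zt2026}. One step of their method asks whether the points at which the control vector fields lose rank can form a curved hypersurface. This leads to the reduced rank hypersurface germ condition (RRHGC) on a coefficient matrix.

The main theorem of \cite{source} characterizes the RRHGC for matrices with real spectrum by five explicit conditions. Its proof, the only earlier one known to us, is algebraic. For sufficiency, a binomial is shown to be irreducible by passing to a Laurent polynomial ring, making a unimodular change of variables, and descending again. For necessity, Zariski density of the regular real zeros turns tangency into an eigenvalue equation on a space of polynomials. The operator in that equation is split into semisimple and nilpotent parts, and an analysis of multidegrees then reduces the problem to binary forms.

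We prove the same theorem without these steps. If the first four conditions fail, then the hypersurface contains a trajectory along which, in suitable coordinates, every monomial is zero or has the form $t^ke^{\eta t}$. The equation can vanish along it only if two monomials give the same function, and this coincidence is the fifth condition. In the other direction, we take the irreducible factor of the binomial that vanishes at $(1,\ldots,1)$ and note that it cannot be linear. With a short supplement, the argument also gives an explicit criterion for matrices with non-real eigenvalues, for which \cite{source} requires a search over the coefficients of polynomials.

The real-spectrum statement, the quadrics and binomials below, and the passage from two exponent vectors to the fifth condition are taken from \cite{source}. The tools are classical. The link between resonances and first integrals goes back to Poincar\'e, and Nowicki determined the linear systems without rational first integrals \cite{nowicki}. Factors of Darboux polynomials are well known to be Darboux polynomials; see, e.g., \cite[Property 1.3]{gorbuzov}. Reading polynomial invariants off the exponential solution of a linear system is also an established idea, used for instance by Rodr\'iguez-Carbonell and Tiwari \cite{tiwari}. Our contribution is the choice of trajectory and of factor that lets these tools settle the RRHGC directly.

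Section II proves the real-spectrum theorem and then its extension. Section III gives the resulting test and an example, and Section IV contains concluding remarks.

\section{Analysis of the RRHGC via a Single Trajectory}

\subsection{Problem Formulation}

For $B\in\mathbb R^{n\times n}$ and a polynomial $q$, write
\begin{equation*}
    X_B(x)=Bx,\qquad \mathcal L_Bq(x)=\nabla q(x)^TBx.
\end{equation*}
A \emph{regular zero} of $q$ is a point of $\mathbb R^n$ where $q=0$ and $\nabla q\ne0$.

\begin{definition}[\cite{source}]
\label{def:germ}
The matrix $B$ satisfies the RRHGC if some $q\in\mathbb R[x_1,\ldots,x_n]$ has the following properties:
\begin{enumerate}
    \item $q$ is an irreducible homogeneous polynomial whose degree $d$ lies in $\{2,\ldots,n\}$;
    \item $q$ has a regular zero;
    \item $X_B$ is tangent to $q=0$, that is, $\mathcal L_Bq=0$, at all regular zeros of $q$.
\end{enumerate}
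We call such a polynomial \emph{admissible}.
\end{definition}

Since $d\ge2$, a regular zero is automatically nonzero. Property 3) holds whenever $q$ divides $\mathcal L_Bq$. The definition does not depend on the choice of linear coordinates, and we write $\dot u$ for $\mathcal L_Bu$ when $u$ is a coordinate.

We use the following textbook fact \cite[Ch.~3]{coddington}: the functions $t^ke^{\eta t}$, for distinct pairs $(k,\eta)\in\mathbb Z_{\ge0}\times\mathbb C$, are linearly independent on every open interval.

\subsection{Real-Spectrum Case}

Let $\lambda=(\lambda_1,\ldots,\lambda_s)$ list the distinct eigenvalues of $B$. Suppose that $\lambda_j$ has $g_j$ Jordan blocks, of sizes $m_{j1},\ldots,m_{jg_j}$, and that $h$ blocks in all have size at least two. Blocks are taken upper triangular. For $c\in\mathbb Z^s$, put $c_j^\pm=\max\{\pm c_j,0\}$. For $\alpha\in\mathbb Z_{\ge0}^s$, put $|\alpha|=\sum_j\alpha_j$, $\alpha\cdot\lambda=\sum_j\alpha_j\lambda_j$ and $z^\alpha=\prod_jz_j^{\alpha_j}$.

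\begin{theorem}[Zhao and Tie \cite{source}]
\label{thm:real}
A matrix $B\in\mathbb R^{n\times n}$ with real spectrum satisfies the RRHGC if and only if one or more of the following hold:
\begin{align*}
\mathrm{(R1)}\quad & m_{j\ell}\ge3\text{ for some }j,\ell;\\
\mathrm{(R2)}\quad & h\ge2;\\
\mathrm{(R3)}\quad & g_j\ge3\text{ for some }j;\\
\mathrm{(R4)}\quad & g_j,g_k\ge2\text{ for some }j\ne k;\\
\mathrm{(R5)}\quad & \text{some }c\in\mathbb Z^s\text{ with }\gcd(c_1,\ldots,c_s)=1\text{ has}\\
& {\textstyle\sum_jc_j=\sum_jc_j\lambda_j=0},\quad 2\le|c^+|=|c^-|\le n.
\end{align*}
\end{theorem}

\begin{proof}
Condition (R5) is equivalent to the existence of a \emph{resonance}, meaning a pair $\alpha,\beta\in\mathbb Z_{\ge0}^s$ with
\begin{equation}
    \alpha\ne\beta,\qquad |\alpha|=|\beta|\le n,\qquad
    \alpha\cdot\lambda=\beta\cdot\lambda.
    \label{eq:resonance}
\end{equation}
Indeed, (R5) gives the resonance $(c^+,c^-)$. Conversely, divide $\alpha-\beta$ by the gcd of its entries to obtain $c$. Then $1\le|c^+|=|c^-|\le n$, and $|c^+|=1$ is impossible because the $\lambda_j$ are distinct.

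(Sufficiency) \emph{Cases} (R1)--(R4). Under (R1) or (R3), there are Jordan coordinates with
\begin{equation*}
    \dot x_1=\mu x_1+\varepsilon x_2,\quad
    \dot x_2=\mu x_2+\varepsilon x_3,\quad
    \dot x_3=\mu x_3,
\end{equation*}
where $\varepsilon=1$ or $0$, respectively. Then $q=x_2^2-2x_1x_3$ satisfies $\mathcal L_Bq=2\mu q$. Under (R2) or (R4), there are likewise coordinates with
\begin{align*}
    \dot x_1&=\mu x_1+\varepsilon x_2,& \dot x_2&=\mu x_2,\\
    \dot x_3&=\nu x_3+\varepsilon x_4,& \dot x_4&=\nu x_4,
\end{align*}
and $q=x_1x_4-x_2x_3$ satisfies $\mathcal L_Bq=(\mu+\nu)q$. Both quadratic forms have rank at least three, so they are irreducible. Both have the regular zero $(1,0,\ldots,0)$, so they are admissible.

\emph{Case} (R5). Take a resonance $(\alpha,\beta)$, coordinates $z_j$ with $\dot z_j=\lambda_jz_j$, and a point $p$ with all $z_j(p)=1$. The binomial
\begin{equation*}
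    f=z^\alpha-z^\beta
\end{equation*}
satisfies $f(p)=0$ and $\mathcal L_Bf=\kappa f$, where $\kappa=\alpha\cdot\lambda$. Its differential at $p$ is the linear form
\begin{equation*}
    \varphi=\sum_j(\alpha_j-\beta_j)z_j,
\end{equation*}
which has at least two nonzero coefficients by \eqref{eq:resonance}. As the $\lambda_j$ are distinct, $\mathcal L_B\varphi$ is not a multiple of $\varphi$.

Write $f=qr$ with $q$ irreducible over $\mathbb R$ and $q(p)=0$. Being a factor of $f$, the polynomial $q$ is homogeneous of degree at most $n$. Since $\varphi=r(p)\,\mathrm dq_p$, the point $p$ is a regular zero of $q$ and $r(p)\ne0$. Thus $q\nmid r$, and the identity
\begin{equation*}
    r\,\mathcal L_Bq=q\,(\kappa r-\mathcal L_Br)
\end{equation*}
gives $q\mid\mathcal L_Bq$. If $q$ were linear, it would be proportional to $\varphi$, which does not divide $\mathcal L_B\varphi$. Hence $q$ is admissible.

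(Necessity) Let $q$ be admissible of degree $d$, and assume that (R1)--(R4) all fail. We find a resonance.

For each $j$, select a largest block of $\lambda_j$ and call its last coordinate $z_j$. As (R1) and (R2) fail, all blocks have size one, except possibly a single block of size two. As (R3) and (R4) fail, at most one block is not selected. So there are at most two further coordinates $y$ and $w$, and the system is
\begin{equation}
    \dot z_j=\lambda_jz_j,\qquad
    \dot y=\lambda_ay+z_a,\qquad
    \dot w=\lambda_bw.
    \label{eq:system}
\end{equation}
Here $a=b$ is allowed. If $y$ or $w$ is absent, it is omitted below.

The regular zeros of $q$ form a nonempty submanifold $M$ of dimension $n-1$. No nonzero real linear form vanishes on a nonempty open subset of $M$. Otherwise that subset would be open in a hyperplane, so $q$ would vanish on the hyperplane and have a linear factor. Each set $M\cap\{z_j\ne0\}$ is therefore open and dense in $M$, and we can choose $p\in M$ with all $z_j(p)\ne0$.

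Rescale the selected blocks so that all $z_j(p)=1$. Then replace $y$ by $y-y(p)z_a$ and $w$ by $w-w(p)z_b$. These changes preserve \eqref{eq:system}, and the trajectory from $p$ becomes
\begin{equation}
    z_j=e^{\lambda_jt},\qquad y=te^{\lambda_at},\qquad w=0.
    \label{eq:trajectory}
\end{equation}
It lies in $M$ for small $|t|$, because $X_B$ is tangent to $M$. Since $w\nmid q$, the polynomial
\begin{equation*}
    q|_{w=0}=\sum_{k+|\alpha|=d}C_{k,\alpha}\,y^kz^\alpha
\end{equation*}
is nonzero. Substituting \eqref{eq:trajectory} gives, for small $|t|$,
\begin{equation*}
    \sum_{k+|\alpha|=d}C_{k,\alpha}\,
    t^ke^{(k\lambda_a+\alpha\cdot\lambda)t}=0.
\end{equation*}
By linear independence, two distinct monomials of $q|_{w=0}$ give the same function of $t$. They must be $y^kz^\alpha$ and $y^kz^\beta$ with the same $k$ and with $\alpha\cdot\lambda=\beta\cdot\lambda$. As $\alpha\ne\beta$ and $|\alpha|=|\beta|=d-k\le n$, this is a resonance.
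\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:real} is now complete and uses nothing from the rest of the paper. In particular, tangency was applied directly, without converting it into a polynomial identity.
\end{remark}

\subsection{Arbitrary-Spectrum Case}

Now let $B$ be any real square matrix, and define $\lambda$, $g_j$, $m_{j\ell}$ and $h$ from its complex Jordan form. To keep track of which resonances give real hypersurfaces, we need the identity of \cite[Lemma~1]{source}. It rests on a standard fact of real algebraic geometry (cf.\ \cite[Sec.~4.5]{bcr}), and we include the usual elimination argument.

\begin{lemma}
\label{lem:darboux}
If $q$ is admissible, then $\mathcal L_Bq=\kappa q$ for some $\kappa\in\mathbb R$.
\end{lemma}

\begin{proof}
We may assume that $\partial q/\partial x_n\ne0$ at some regular zero. Put $x'=(x_1,\ldots,x_{n-1})$. If $q\nmid\mathcal L_Bq$, then the two polynomials are coprime in $\mathbb R(x')[x_n]$ by Gauss's lemma. Clearing denominators in B\'ezout's identity gives polynomials $u$, $v$ and $r\ne0$ with
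\begin{equation*}
    uq+v\,\mathcal L_Bq=r(x').
\end{equation*}
Thus $r$ vanishes on the projection of the regular zeros to $\mathbb R^{n-1}$. This projection has nonempty interior by the implicit function theorem, a contradiction. So $q\mid\mathcal L_Bq$, and the quotient is constant by degree.
\end{proof}

Property 3) of Definition~\ref{def:germ} may therefore be replaced by $\mathcal L_Bq=\kappa q$. Written in the monomial basis, this is the criterion of \cite[Theorem~2]{source}. The next result removes the unknown polynomial from that criterion.

\begin{theorem}[Arbitrary-Spectrum Case]
\label{thm:general}
A matrix $B\in\mathbb R^{n\times n}$ satisfies the RRHGC if and only if its complex Jordan form satisfies one of (R1)--(R4) or
\begin{equation*}
    \mathrm{(R5')}\quad\text{there is a resonance \eqref{eq:resonance} with }
    \alpha\cdot\lambda\in\mathbb R.
\end{equation*}
\end{theorem}

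\begin{proof}
Choose Jordan coordinates that are real for real eigenvalues and conjugate for conjugate eigenvalues. The \emph{weight} of a monomial is the sum of the eigenvalues belonging to its factors, counted with multiplicity.

Suppose first that a non-real eigenvalue $\mu$ is repeated. Then (R2) or (R4) holds, since $\mu$ and $\bar\mu$ have the same block sizes. There are coordinates $u_1=x_1+\mathrm ix_2$ and $u_2=x_3+\mathrm ix_4$, with $x_1,\ldots,x_4$ real and independent, such that $\dot u_1=\mu u_1+\varepsilon u_2$ and $\dot u_2=\mu u_2$, where $\varepsilon\in\{0,1\}$. Taking imaginary parts in
\begin{equation*}
    \mathcal L_B(\bar u_1u_2)
    =2(\operatorname{Re}\mu)\,\bar u_1u_2+\varepsilon|u_2|^2
\end{equation*}
shows that $x_1x_4-x_2x_3$ is admissible, as in \cite[Example~1]{source}. Both sides of the equivalence thus hold. From now on, assume that all non-real eigenvalues are simple.

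(Sufficiency) Conditions (R1)--(R4) now involve only real eigenvalues, so the two quadrics apply as before. Assume (R5$'$). If $z^\alpha$ and $z^\beta$ are both real polynomials, put $f=z^\alpha-z^\beta$. Otherwise, say $z^\alpha$ is not real. Its conjugate is a different monomial of the same degree, and of the same weight because $\alpha\cdot\lambda$ is real. Take this conjugate as the new $z^\beta$, and put $f=\mathrm i(z^\alpha-z^\beta)$. In both cases $f$ is real, and some real point $p$ has all $z_j(p)=1$. The argument of Case (R5) gives an admissible factor of $f$.

(Necessity) Let $q$ be admissible and let (R1)--(R4) fail. The system has the form \eqref{eq:system} with $y,w,z_a,z_b$ real. Repeat the necessity proof of Theorem~\ref{thm:real}, choosing $p\in M$ with all $\operatorname{Re}z_j(p)\ne0$. In the normalized coordinates, it gives distinct monomials $y^kz^\alpha$ and $y^kz^\beta$ of $q$ with a common weight $\eta$. Let $q_\eta\ne0$ be the sum of the terms of $q$ of weight $\eta$. Since $\mathcal L_B$ preserves weights, Lemma~\ref{lem:darboux} gives
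\begin{equation*}
    \kappa q_\eta=\mathcal L_Bq_\eta
    =\eta q_\eta+z_a\frac{\partial q_\eta}{\partial y}.
\end{equation*}
Comparing leading coefficients in $y$ yields $\eta=\kappa\in\mathbb R$. The exponent vectors of $z_a^kz^\alpha$ and $z_a^kz^\beta$ therefore satisfy (R5$'$).
\end{proof}

\section{Algorithm and Example}

For a real spectrum, (R5$'$) is equivalent to (R5). Algorithm~\ref{alg:test} therefore treats all spectra in the same way. It assumes that the Jordan data are known exactly and that equalities between sums of eigenvalues can be decided.

\begin{algorithm}[t]
\caption{Spectral test for the RRHGC}
\label{alg:test}
\begin{algorithmic}[1]
\Require The complex Jordan data of $B\in\mathbb R^{n\times n}$
\If{one of (R1)--(R4) holds}
    \State \Return YES
\EndIf
\For{$d=2,\ldots,n$}
    \State List $\alpha\cdot\lambda$ for all $\alpha\in\mathbb Z_{\ge0}^s$ with $|\alpha|=d$.
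    \If{some real number occurs more than once}
        \State \Return YES \Comment{Condition (R5$'$)}
    \EndIf
\EndFor
\State \Return NO
\end{algorithmic}
\end{algorithm}

\textbf{Example 1.} For $m\in\{4,5\}$, let
\begin{equation*}
    B_m=\operatorname{diag}(0,R,mR)\in\mathbb R^{5\times5},\qquad
    R=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.
\end{equation*}
The eigenvalues
\begin{equation*}
    \lambda=(0,\ 1+\mathrm i,\ 1-\mathrm i,\ m+m\mathrm i,\ m-m\mathrm i)
\end{equation*}
are simple, so (R1)--(R4) fail.

For $m=4$, the vectors $(0,4,0,0,1)$ and $(0,0,4,1,0)$ form a resonance with value $8$, and the answer is YES. An admissible polynomial is the irreducible factor of
\begin{equation*}
    \operatorname{Im}\bigl[(x_2+\mathrm ix_3)^4(x_4-\mathrm ix_5)\bigr]
\end{equation*}
that vanishes at $(1,1,0,1,0)$.

For $m=5$, the number $\alpha\cdot\lambda$ is real exactly when $\alpha_2-\alpha_3=5(\alpha_5-\alpha_4)$. If $|\alpha|\le5$, both sides must vanish. Then $\alpha\cdot\lambda=2\alpha_2+10\alpha_4$ with $\alpha_2\le2$. This value determines $\alpha_2$ and $\alpha_4$, after which $|\alpha|$ determines $\alpha_1$. So (R5$'$) fails and the answer is NO. Nevertheless, $c=(4,-5,0,1,0)$ satisfies (R5). Hence the reality requirement in Theorem~\ref{thm:general} cannot be omitted.

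\section{Conclusion}

We gave an elementary proof of the five-condition criterion of Zhao and Tie for matrices with real spectrum. Necessity reduces to the linear independence of the functions $t^ke^{\eta t}$ along one trajectory, and sufficiency to two quadrics and a factor of a binomial. After requiring the resonance to have a real value, the same method characterizes the RRHGC for every real square matrix in terms of its complex Jordan form.

\end{document}
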